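# REGULARIZATION OF UNSTABLE EQUILIBRIUM PROBLEMS WITHOUT CONVEXITY: CONVERGENCE TO ONE EQUILIBRIUM AND OPTIMAL ACCURACY UNDER HÖLDER ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equilibrium problems in $\mathbb R^n$ whose function and constraints are known with error $\delta$. Xu's stabilization theorem gives convergence to the solution set for skew-symmetric problems on a bounded set, under semicontinuity assumptions and a regularity condition on the constraints. We remove boundedness and skew symmetry and obtain convergence to a single equilibrium. Our main result concerns accuracy. Given the modulus in the regularity condition and a norm bound for an equilibrium satisfying it, we construct a randomized iterative method. Under an error bound with Hölder exponent $1/\gamma$, its distance to a random equilibrium that does not depend on $\delta$ is $O((n\delta/\eta)^{1/\gamma})$ with probability at least $1-\eta$. The method uses neither $\gamma$ nor the constant in the error bound. For $n\ge2$ the dependence on $n$, $\delta$ and small $\eta$ is minimax optimal, and no deterministic method has a uniform rate.

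**Key words.** Equilibrium programming; ill-posed problem; stabilization method; randomized regularization; error bound; minimax accuracy

## 1. Introduction.

Equilibrium programming gives a common form to minimization problems, saddle point problems, variational inequalities and noncooperative games. Let $\Phi$ be a real function on $\mathbf W_0\times\mathbf W_0$, where $\mathbf W_0\subseteq\mathbb R^n$, and let
$$\mathbf W=\{w\in\mathbf W_0:\ g_i(w)\le0,\ i\le m;\ \ g_i(w)=0,\ m<i\le M\}.$$
An **equilibrium** is a point $v_*\in\mathbf W$ such that
$$\Phi(v_*,v_*)\le\Phi(v_*,w)\quad\forall w\in\mathbf W.\tag{1.1}$$
The set of equilibria is denoted by $\mathbf W_*$. The constraints enter through the penalty $P=\sum_i(g_i^+)^p$, $p>0$, where $g_i^+=\max\{g_i,0\}$ for $i\le m$ and $g_i^+=|g_i|$ otherwise. The available data $\Phi_\delta,P_\delta$ are called **admissible** if, on $\mathbf W_0$,
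$$|\Phi_\delta(v,w)-\Phi(v,w)|\le\delta(1+\|v\|^2+\|w\|^2),\qquad |P_\delta(w)-P(w)|\le\delta(1+\|w\|^2).\tag{1.2}$$

Xu [1, Theorem 2.8] assumes that $\mathbf W_0$ is compact, that $\Phi$ is skew-symmetric, that the data are semicontinuous, and that some equilibrium satisfies
$$\Phi(v_*,v_*)\le\Phi(v_*,w)+\sum_i c_i\,g_i^+(w)^\nu\quad\forall w\in\mathbf W_0\tag{1.3}$$
with $\nu>0$, $c_i\ge0$. That theorem concerns points $v_\delta\in\mathbf W_0$ for which
$$\Phi_\delta(v_\delta,v_\delta)+AP_\delta(v_\delta)\le\Phi_\delta(v_\delta,w)+AP_\delta(w)-\alpha\|v_\delta-w\|^2+\varepsilon\quad\forall w\in\mathbf W_0.\tag{1.4}$$
For suitable parameters, it states that $v_\delta$ approaches the set $\mathbf W_*$ and that $\Phi(v_\delta,v_\delta)$ approaches the set of equilibrium values. No rate is given.

The points themselves need not converge. For example, take $\mathbf W=\mathbf W_0=[-1,1]$ and $\Phi(v,w)=1-|w|$. With exact data, both equilibria $\pm1$ satisfy (1.4) when $\varepsilon\ge4\alpha$, so $v_\delta$ may alternate between them. The norm does not distinguish them either.

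The stabilization method for (1.1) is due to Antipin and Vasil'ev [2], who also studied methods based on extending the set [3]. In this line of work, including the extragradient methods [4, 5], convergence to the **normal solution** (the equilibrium of least norm) relies on convexity and skew symmetry. The recent Tikhonov method [6] likewise treats monotone problems. For minimization without convexity, growth conditions bound the distance to the solution *set*; see, for example, [7].

Stable choices of a point from a set have also been studied. For convex sets the Steiner point is Lipschitz in the Hausdorff distance (see [8]), whereas the nearest point is only $1/2$-Hölder [9]. For arbitrary compact sets, the projection of a random point is $1/2$-Hölder in the mean [10].

Our results are the following.

1. **Convergence to one equilibrium** (Theorem 2.5). The semicontinuity assumptions of [1] and a weaker form of (1.3) suffice. Boundedness, skew symmetry and convexity are not needed. This step is elementary and gives no rate.
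2. **Accuracy** (Theorem 3.3 and Corollary 3.4, the main result). Suppose also that the error modulus $\omega$ of Section 2.1 satisfies $\omega(t)\le\kappa t^{1/\gamma}$, $\gamma\ge1$. A randomized method, which uses neither $\kappa$ nor $\gamma$, satisfies
$$\mathbb P(\|v_\delta-v_\diamond\|>r)\le C\,n\delta/r^\gamma .$$
Here $v_\diamond$ is a random equilibrium that does not depend on $\delta$ or on the data errors, and $C$ does not depend on $n,\delta,r$. The data errors are fixed independently of the random choices.
3. **Optimality** (Section 4). For $n\ge2$ and $r\le1/8$ this estimate is sharp in $n,\delta,r$ jointly, for every $\gamma\ge1$. The normal solution cannot be recovered uniformly with order better than $\delta^{1/(2\gamma)}$. If the regularity condition is simply dropped, no method converges to a point for all problems.

We know of no earlier estimate of the kind in item 2 for nonconvex equilibrium problems. Like [1, Theorem 2.8], our results concern stability, and we make no claim about computational cost.

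| Notation | Description |
|---|---|
| $\rho(x,S)$ | distance from a point to a set |
| $d_H$ | Hausdorff distance |
| $\operatorname{vol}$ | Lebesgue measure in $\mathbb R^n$ |
| $q(w)$ | $1+\lVert w\rVert^2$ |
| $Q(v,w)$ | $2+3\lVert v\rVert^2+\lVert w\rVert^2$ |
| $\mathbb P,\ \mathbb E$ | probability and expectation |

*Table 1. Notation.*

## 2. A stabilization method that selects one equilibrium.

### 2.1. Preliminary considerations.

Throughout Sections 2 and 3 we assume:

**(A1)** $\mathbf W_0$ is closed. The functions $g_i$ ($i\le m$), $|g_i|$ ($i>m$) and $\Phi(v,v)$ are lower semicontinuous. For each $w$, the function $\Phi(\cdot,w)$ is upper semicontinuous.

**(A2)** We are given $R>0$ and a continuous nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. Some $v_*\in\mathbf W_*$ with $\|v_*\|\le R$ satisfies
$$\Phi(v_*,v_*)\le\Phi(v_*,w)+\varphi(P(w))\quad\forall w\in\mathbf W_0.\tag{2.1}$$

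Condition (1.3) implies (2.1) with $\varphi(z)=(\sum_ic_i)z^{\nu/p}$. In the spirit of [3], we enlarge the solution set enough to absorb the data errors.

**Definition 2.1.** For $t\ge0$, let $V(t)$ consist of the points $v\in\mathbf W_0$ with $\|v\|\le R$ such that
$$P(v)\le tq(v),\qquad \Phi(v,v)-\Phi(v,w)\le\varphi\big(P(w)+tq(w)\big)+tQ(v,w)\quad\forall w\in\mathbf W_0.\tag{2.2}$$
Define $V_\delta(t)$ in the same way, with $\Phi_\delta,P_\delta,t+\delta$ in place of $\Phi,P,t$. Put $K=V(0)$ and $S_\delta=V_\delta(0)$. The **error modulus** of the problem is
$$\omega(t)=\sup_{v\in V(t)}\rho(v,K).$$

By (1.2), the argument of $\varphi$ is always nonnegative. The set $K$ consists of the equilibria of norm at most $R$ that satisfy (2.1), so it is nonempty. If all equilibria have these two properties, then $K=\mathbf W_*$.

**Proposition 2.2.** *The sets $V(t)$ are compact. Both $V(t)$ and $V_\delta(t)$ increase with $t$, and for admissible data*
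$$V(t)\subseteq V_\delta(t)\subseteq V(t+2\delta).\tag{2.3}$$
*If $t_k\to0$, $v_k\in V(t_k)$ and $v_k\to v$, then $v\in K$ and $\Phi(v_k,v_k)\to\Phi(v,v)$. In particular, $\omega(t)\to0$ as $t\to0$.*

*Proof.* Monotonicity is clear. The left sides in (2.2) are lower semicontinuous in $v$, and the right sides are continuous in $(v,t)$. This gives compactness and the inclusion $v\in K$, and hence $\omega(t)\to0$.

By (1.2), replacing $\Phi$ with $\Phi_\delta$ changes $\Phi(v,v)-\Phi(v,w)$ by at most $\delta Q(v,w)$. Also $|P_\delta-P|\le\delta q$, so
$$P+tq\le P_\delta+(t+\delta)q\le P+(t+2\delta)q.$$
These bounds give (2.3).

Finally, apply (2.2) to $v_k$ with $w=v$. Since $P(v)=0$,
$$\limsup\Phi(v_k,v_k)\le\limsup\Phi(v_k,v)\le\Phi(v,v).$$
Lower semicontinuity on the diagonal gives the opposite bound. ∎

*Remark 2.3.* Suppose that $\varphi(z)\le Az+B_A$ for all $z\ge0$ and that
$$B_A+\delta Q(v,w)+A\delta\,(q(v)+q(w))+\alpha\|v-w\|^2\le\varepsilon\quad\forall v,w\in\mathbf W_0 .$$
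This has the form of the sum of the two conditions [1, (2.8)], with $v_*$ replaced by an arbitrary $v$. Adding $A$ times the first inequality defining $S_\delta$ to the second shows that every point of $S_\delta$ satisfies (1.4). Both of our methods return points of $S_\delta$. For such parameters they are therefore rules for choosing among the points allowed in [1].

*Remark 2.4.* Hölder bounds on $\omega$ hold for a wide class of problems. The Łojasiewicz inequality [11, §2.6] states the following: if $a,b$ are continuous semialgebraic functions on a compact semialgebraic set, and $b$ vanishes wherever $a$ does, then $|b|\le c|a|^\mu$ for some $c,\mu>0$.

Let $\mathbf W_0$ be compact, semialgebraic and contained in the ball of radius $R$. Let $\Phi,g_i$ be continuous and semialgebraic, let $p$ be rational, and let $\mathbf W_*\neq\varnothing$. Apply the inequality on $\mathbf W_*\times\mathbf W_0$ to $a=P(w)$ and $b=(\Phi(v,v)-\Phi(v,w))_+$. This gives a power function $\varphi$ for which $K=\mathbf W_*$. Apply it again on $\mathbf W_0$ to
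$$a=P(v)+\max_{w\in\mathbf W}(\Phi(v,v)-\Phi(v,w))_+,\qquad b=\rho(v,\mathbf W_*).$$
For this $\varphi$ we obtain $\omega(t)\le\kappa t^{1/\gamma}$ with some $\kappa$ and $\gamma\ge1$.

### 2.2. Description of the method with an injective stabilizer.

We use a classical device from selection theory. Let $\Gamma$ be a Peano curve, that is, a continuous map of $[0,1]$ onto the ball $\|v\|\le R$. Put
$$\Omega(v)=\min\Gamma^{-1}(v).$$
This stabilizer is injective, because $\Gamma(\Omega(v))=v$. It is lower semicontinuous, because its sublevel sets are the compact sets $\Gamma([0,c])$. Hence it has exactly one minimizer $v_\circ$ on $K$.

**Theorem 2.5.** *Suppose that*

1) *conditions (A1) and (A2) hold, and the data are admissible;*
2) *$v_\delta\in S_\delta$ and $\Omega(v_\delta)\le\inf_{S_\delta}\Omega+\delta$.*

*Such points exist for every $\delta>0$, and*
$$\lim_{\delta\to0}v_\delta=v_\circ\in\mathbf W_*,\qquad \lim_{\delta\to0}\Phi(v_\delta,v_\delta)=\Phi(v_\circ,v_\circ),$$
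*uniformly over the data and the choice of $v_\delta$.*

*Proof.* Since $K\subseteq S_\delta$, the points exist and $\Omega(v_\delta)\le\Omega(v_\circ)+\delta$. Take any $\delta_k\to0$, any admissible data and any corresponding points. By Proposition 2.2, every cluster point $v$ of this bounded sequence belongs to $K$. By lower semicontinuity, $\Omega(v)\le\Omega(v_\circ)$, so $v=v_\circ$. Proposition 2.2 also gives convergence of the values. Since all choices were arbitrary, both limits are uniform. ∎

*Remark 2.6.* Under (1.3), this theorem needs no knowledge of $c_i$, $\nu$ or $\|v_*\|$. Take $R=k$ and $\varphi(z)=k(z^{1/k}+z^k)$, where $k$ is the least positive integer for which $S_\delta\ne\varnothing$. Let $k_*$ be the least $k$ for which $K\ne\varnothing$; it exists by (1.3). For each $k<k_*$, compactness shows that $V(2\delta)$ is empty for small $\delta$. Thus the rule chooses $k_*$ for all small $\delta$.

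## 3. A randomized iterative method.

We now follow the sets $V_\delta(t)$ as $t$ decreases, making one random approximate projection at each level. The length of a step is read from the data, so the method does not need to know $\omega$.

The ingredients of a single step are known. Choosing the first sample that falls in a set is the correlated sampling of Broder [12] and Kleinberg and Tardos [13]. Combining a random order with a random radius comes from Calinescu, Karloff and Rabani [14]. Lee and Naor [15] use random almost-nearest points at the scale of the distance to a set. The difficulty here is that each step can enlarge an earlier discrepancy by a factor of order $n$, and that the number of possible scales is unbounded. We control both effects by a moment of order about $1/\ln(400n)$.

### 3.1. Auxiliary propositions.

Let $\mathcal N$ be a Poisson process of unit intensity on $\mathbb R^n\times(0,\infty)$. For a compact set $Y$ of positive volume, let $\operatorname{first}(Y)$ be the position in $\mathbb R^n$ of the point of $\mathcal N\cap(Y\times(0,\infty))$ with the least last coordinate. It is uniformly distributed in $Y$.

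**Proposition 3.1.** *(a) If $Y,Y'$ both contain $Y_-$ and are contained in $Y_+$, all four sets being compact and of positive volume, then*
$$\mathbb P(\operatorname{first}(Y)\ne\operatorname{first}(Y'))\le\ln\operatorname{vol}Y_+-\ln\operatorname{vol}Y_-.$$

*(b) If $h$ is monotone on $[a,b+\epsilon]$ with oscillation at most $H$, and $s$ is uniform on $[a,b]$, then*
$$\mathbb E|h(s+\epsilon)-h(s)|\le H\epsilon/(b-a).$$

*Proof.* (a) The two points coincide if $\operatorname{first}(Y_+)\in Y_-$. This fails with probability $1-\operatorname{vol}Y_-/\operatorname{vol}Y_+$, and $1-z\le-\ln z$.

(b) The increment has constant sign, and its integral over $[a,b]$ equals $\int_0^\epsilon(h(b+s)-h(a+s))\,ds$. ∎

Let $\mathcal U=(U(s))_{s\ge0}$ be an increasing family of nonempty sets, let $x\in\mathbb R^n$, and let $t>0$. We define a random point $T(x,\mathcal U,t)$. Draw independently the process $\mathcal N$ and the uniform variables
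$$\sigma\in[0,t],\qquad\tau\in[t,2t],\qquad u\in[0,1],\qquad\lambda\in[3,4].$$
Put $d=\rho(x,U(\sigma))$. If $d=0$, set $r=0$ and $T=x$. Otherwise let $r$ be the least number of the form $2^{u+k}$, $k\in\mathbb Z$, with $r\ge d$, and set
$$T=\operatorname{first}(Y(\lambda,\tau)),\qquad Y(\lambda,\tau)=\{y:\ \|y-x\|\le\lambda r,\ \rho(y,U(\tau))\le r/8\}.\tag{3.1}$$
The function $\rho(y,U(s))$ is continuous in $y$ and monotone in $s$, so the construction is measurable.

Suppose that $d>0$, $\lambda'\in[2,5]$ and $\tau'\ge t$. Then $Y(\lambda',\tau')$ contains the ball of radius $r/8$ about a point of $\overline{U(\sigma)}$ nearest to $x$. It lies in a ball of radius $5r$. Hence, for fixed $\sigma$ and $u$,
$$\ln\operatorname{vol}Y(\lambda',\tau')\ \text{ increases in each argument and has oscillation at most }n\ln40<4n.\tag{3.2}$$

When two steps are compared, they use the same random variables.

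**Proposition 3.2.** *Put $D=\rho(x,U(0))$ and $T=T(x,\mathcal U,t)$.*

*(a) Almost surely, $\|T-x\|\le8d\le8D$ and $\rho(T,U(2t))\le D/4$.*

*(b) For every $x'$,*
$$\mathbb E\|T-T(x',\mathcal U,t)\|\le200n\|x-x'\|.$$

*(c) Let $\mathcal U'$ be an increasing family with $U(s)\subseteq U'(s)\subseteq U(s+\epsilon)$ for all $s$. Then, for $0<\theta\le1$,*
$$\mathbb E\|T-T(x,\mathcal U',t)\|^\theta\le\Big(4n+\frac2\theta\Big)\frac\epsilon t\,(16D)^\theta.$$

*Proof.* Part (a) follows from $r\le2d$, $d\le D$ and $\sigma\le\tau\le2t$. In (b) and (c), primes denote the quantities of the second step. If $d\ge d'$ and $d>0$, averaging over $u$ gives
$$\mathbb P(r\ne r'\mid\sigma)\le\min\{1,\log_2(d/d')\},\tag{3.3}$$
where the right side is $1$ if $d'=0$.

(b) Put $\ell=\|x-x'\|$ and condition on $\sigma$. By symmetry we may assume $d\ge d'$. Then $d-d'\le\ell$ and $\|T-T'\|\le\ell+16d$. If $d\le2\ell$, this is at most $33\ell$.

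Let $d>2\ell$. Then $d'>d/2$, and the right side of (3.3) is at most $\ell/(d'\ln2)\le3\ell/d$. If $r=r'$, both sets used in (3.1) lie between $Y(\lambda-\ell/r,\tau)$ and $Y(\lambda+\ell/r,\tau)$, and $\ell/r<1/2$. Apply Proposition 3.1 and (3.2), averaging over $\mathcal N$ and $\lambda$. The two points then differ with conditional probability at most $8n\ell/r\le8n\ell/d$. Therefore
$$\mathbb E(\|T-T'\|\mid\sigma)\le17d\cdot11n\ell/d\le200n\ell.$$

(c) Write $d(s)=\rho(x,U(s))$. Then $d(\sigma+\epsilon)\le d'\le d=d(\sigma)$ and $\|T-T'\|\le16d$. The case $d=0$ contributes nothing.

For $z\in[0,\infty]$, concavity gives $1-2^{-\theta z}\ge\frac\theta2\min\{1,z\}$. Thus the right side of (3.3) is at most $\frac2\theta(1-(d'/d)^\theta)$. By Proposition 3.1(b), the event $r\ne r'$ contributes at most
$$\frac2\theta\,16^\theta\,\mathbb E\big[d(\sigma)^\theta-d(\sigma+\epsilon)^\theta\big]\le\frac2\theta\,\frac\epsilon t\,(16D)^\theta .$$

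The event $r=r'>0$ depends only on $\sigma$ and $u$. On this event both sets used in (3.1) lie between $Y(\lambda,\tau)$ and $Y(\lambda,\tau+\epsilon)$. Average over $\mathcal N$ and $\tau$, using Proposition 3.1 and (3.2). The points differ with conditional probability at most $4n\epsilon/t$, and their distance is at most $16D$. Adding the two contributions proves (c). ∎

### 3.2. Description of the method and its accuracy.

Fix positive levels $t_j$ with $t_{j+1}\le t_j/2$. The **standard levels** are $t_j=2^{-j}$. Let $T_0,T_1,\dots$ be independent copies of the random step, the same for all $\delta$. Let $J$ be the first index with $t_J<2\delta$. The method computes
$$x_0^\delta=0,\qquad x_{j+1}^\delta=T_j\big(x_j^\delta,V_\delta(\cdot),t_j\big),\quad0\le j<J,\tag{3.4}$$
and returns a point
$$v_\delta\in S_\delta,\qquad\|v_\delta-x_J^\delta\|\le\rho(x_J^\delta,S_\delta)+2^{-J}R.\tag{3.5}$$
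The last choice is made measurably, for instance as the first suitable point of a countable dense subset of $S_\delta$.

**Theorem 3.3.** *Suppose that*

1) *conditions (A1) and (A2) hold;*
2) *the data are admissible and do not depend on the random variables of the method;*
3) *there are numbers $b_j>0$, not used by the method, such that*
$$b_0\ge R,\qquad b_{j+1}\ge b_j/2,\qquad\omega(3t_j)\le b_j/4,\qquad B_j:=\sum_{i\ge j}b_i<\infty.\tag{3.6}$$

*Then there is a random equilibrium $v_\diamond\in K$, which does not depend on $\delta$ or on the data errors, such that*
$$\mathbb P\big(\|v_\delta-v_\diamond\|>17B_j\big)\le\frac{204\,n\delta}{t_j}\qquad\text{for all }\delta>0,\ j\ge0.\tag{3.7}$$
*In particular, $v_\delta\to v_\diamond$ in probability, uniformly over admissible data.*

*Proof.* *Step 1: the limit.* Run the same steps on the exact sets, without stopping:
$$x_0=0,\qquad x_{j+1}=T_j(x_j,V(\cdot),t_j).$$
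By Proposition 3.2(a),
$$\rho(x_{j+1},K)\le\tfrac14\rho(x_j,K)+\omega(3t_j).$$
The same inequality holds for $x_j^\delta$ when $j<J$, because $K\subseteq V_\delta(0)$ and $V_\delta(2t_j)\subseteq V(3t_j)$. Since $\rho(0,K)\le R$, induction and (3.6) give
$$\rho(x_j,K)\le b_j\quad(j\ge0),\qquad\rho(x_j^\delta,K)\le b_j\quad(j\le J).\tag{3.8}$$

Thus step $j$ of either sequence has length at most $8b_j$. The exact sequence therefore converges to a point $v_\diamond\in K$, and $\|v_\diamond-x_j\|\le8B_j$. Since $b_J\ge2^{-J}R$, (3.5) and (3.8) give $\|v_\delta-x_J^\delta\|\le2b_J$. Consequently,
$$\|v_\delta-v_\diamond\|\le16B_j+\|x_j-x_j^\delta\|\qquad(j\le J).\tag{3.9}$$

*Step 2: comparison of the two sequences.* Define $\theta\in(0,1)$ by $(400n)^\theta=3/2$. Then
$$\frac2\theta=\frac{2\ln(400n)}{\ln(3/2)}\le30n.$$
Put $\mu_j=\mathbb E\big[(\|x_j-x_j^\delta\|/b_j)^\theta\big]$, so that $\mu_0=0$. For $j<J$ let $y_j=T_j(x_j,V_\delta(\cdot),t_j)$. Subadditivity of $z^\theta$ gives
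$$\|x_{j+1}-x_{j+1}^\delta\|^\theta\le\|x_{j+1}-y_j\|^\theta+\|y_j-x_{j+1}^\delta\|^\theta.$$

Condition on $T_0,\dots,T_{j-1}$. By (2.3), (3.8) and Proposition 3.2(c) with $\epsilon=2\delta$, the first term has conditional mean at most $68n(\delta/t_j)(16b_j)^\theta$. By Proposition 3.2(b) and Jensen's inequality, the second has conditional mean at most $(200n\|x_j-x_j^\delta\|)^\theta$.

Take expectations and divide by $b_{j+1}^\theta\ge(b_j/2)^\theta$. Since $32^\theta\le3/2$, we obtain
$$\mu_{j+1}\le\tfrac32\mu_j+102\,n\delta/t_j .$$
As $t_{j+1}\le t_j/2$, induction yields $\mu_j\le204\,n\delta/t_j$ for $j\le J$.

*Step 3: conclusion.* Markov's inequality gives $\mathbb P(\|x_j-x_j^\delta\|>b_j)\le\mu_j$. Together with (3.9), this proves (3.7) for $j\le J$. For $j>J$ the right side of (3.7) exceeds $1$. Convergence follows because $B_j\to0$. ∎

**Corollary 3.4.** *Assume conditions 1) and 2) of Theorem 3.3 and use the standard levels. Suppose that $\omega(t)\le\kappa t^{1/\gamma}$ for all $t>0$, with some $\gamma\ge1$ and $\kappa\ge R$. Then, for all $\delta>0$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*
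$$\|v_\delta-v_\diamond\|\le408\,\gamma\kappa\Big(\frac{408\,n\delta}{\eta}\Big)^{1/\gamma}.\tag{3.10}$$
*If $\gamma>1$, then also*
$$\mathbb E\|v_\delta-v_\diamond\|\le\frac{408\,\gamma^2\kappa}{\gamma-1}\,(408\,n\delta)^{1/\gamma}.$$

*Proof.* The numbers $b_j=12\kappa\,2^{-j/\gamma}$ satisfy (3.6), and $B_j=b_j/(1-2^{-1/\gamma})\le2\gamma b_j$. Put $t=204n\delta/\eta$. If $t\le1$, apply (3.7) with $t\le t_j<2t$. If $t>1$, the right side of (3.10) exceeds $2R$, so the inequality is trivial. Integrating the quantile bound (3.10) over $\eta\in(0,1)$ gives the bound on the mean. ∎

*Remark 3.5.* With the standard levels, condition 3) holds whenever $\int_0^1\omega(t)\,dt/t<\infty$. Indeed, one can take
$$b_j=2^{-j}R+4\sum_{i=0}^j2^{i-j}\omega(3t_i).$$
For an arbitrary problem satisfying (A1) and (A2), condition 3) holds with $b_j=2^{-j}R$ if the levels decrease fast enough. Choosing such levels requires a known majorant of $\omega$ that tends to zero. Theorem 2.5 needs no such information.

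## 4. Limits of attainable accuracy.

In this section a **method** is any rule assigning a random point $v_\delta$ to $(\delta,\Phi_\delta,P_\delta)$. A **selection** assigns a random equilibrium $v_\diamond$ to each exact problem. Both are defined on one probability space. Deterministic rules are included.

For $\gamma\ge1$, let $\mathcal H_\gamma$ be the class of problems in which $\mathbf W_0$ is the closed unit ball, $P=0$, and $\Phi(v,w)=f(w)$, where $f$ is continuous and
$$\min f=0,\qquad f(w)\ge\big(\rho(w,\mathbf W_*)/3\big)^\gamma .$$
These problems satisfy the assumptions that [1, Theorem 2.8] places on the exact problem. With $R=1$ and $\varphi=0$ we have $K=\mathbf W_*$ and $V(t)\subseteq\{f\le6t\}$. Hence Corollary 3.4 applies with $\kappa=18$.

### 4.1. An auxiliary construction.

**Proposition 4.1.** *There is an absolute constant $c>0$ with the following property. For $n\ge2$ and $0<\beta\le1$, there is a finite list of pairs $(Z,Z')$ of nonempty compact subsets of the unit ball, with $d_H(Z,Z')\le\beta$. For every choice of points $\psi(Z)\in Z$, at least a fraction $c\min\{1,n\beta\}$ of these pairs satisfy $\|\psi(Z)-\psi(Z')\|>1/4$.*

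*Proof.* First let $n<7000$. Put $L=\lceil\pi/\beta\rceil\ge4$. In a coordinate plane, let $u_k=(\cos(\pi k/L),\sin(\pi k/L))$ and $Z_k=\{\pm u_k\}$. Take the pairs $(Z_k,Z_{k+1})$, $0\le k<L$. Since $Z_L=Z_0$ and $u_L=-u_0$, the sign in $\psi(Z_k)=\pm u_k$ changes at least once. At that step the distance exceeds $1$. The fraction is at least $1/L\ge\beta/5$, which suffices.

Now let $n\ge7000$. Put $\ell=\lfloor n/7000\rfloor$ and $N=2\cdot24^{7\ell}$.

*Step 1: a graph and its double cover.* We use a greedy argument of the Erdős–Sachs type [16]. Let $X$ be an edge-maximal graph on $N$ vertices with degrees at most $24$ and no cycle of length at most $7\ell$. Any two vertices of degree below $24$ are at distance less than $7\ell$, since otherwise they could be joined. There are therefore at most $24^{7\ell}=N/2$ such vertices, and $X$ has $E\ge6N$ edges.

Give the edges independent uniform signs $e_{ab}$. Say that a labelling $\chi$ of the vertices by $\pm1$ *violates* the edge $ab$ if $\chi(a)\chi(b)\ne e_{ab}$. By Hoeffding's inequality, a fixed labelling violates at most $E/4$ edges with probability at most $\exp(-E/8)<2^{-N}$. Fix signs for which every labelling violates more than $E/4$ edges.

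Let $\widetilde X$ have vertices $(a,\pm1)$, with $(a,\varsigma)$ joined to $(b,\varsigma e_{ab})$ for each edge $ab$. Regard both graphs as metric graphs with edges of length $1$. Let $\operatorname{dist}$ be the path distance in $\widetilde X$, infinite between components. Each point $z\in X$ has two lifts $z^\pm$. A shortest path between them projects to a closed path without backtracking, which contains a cycle. Hence
$$\operatorname{dist}(z^+,z^-)>7\ell.\tag{4.1}$$

*Step 2: sets attached to points of the cover.* Assign unit vectors $a_i\in\mathbb R^n$ to the $2N$ vertices of $\widetilde X$ so that $|\langle a_i,a_j\rangle|\le1/8$ for $i\ne j$. Such vectors exist. Indeed, independent uniform vectors in $\{\pm n^{-1/2}\}^n$ fail with probability at most $(2N)^2\exp(-n/128)$, and this is less than $1$ because $\ln(2N)\le24\ell$.

For $x\in\widetilde X$, define the nonempty compact set
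$$C(x)=\{(1-s)a_i+sa_j:\ 0\le s\le1,\ \operatorname{dist}(x,i)\le(2+s)\ell,\ \operatorname{dist}(x,j)\le(1+s)\ell\}.$$
We claim that
$$\operatorname{dist}(x,y)\le h\ell,\ \ h\le1\quad\Longrightarrow\quad d_H(C(x),C(y))\le2h.\tag{4.2}$$
Take the point of $C(x)$ with parameters $(i,j,s)$. If $s+h\le1$, the parameters $(i,j,s+h)$ give a point of $C(y)$. Otherwise the parameters $(j,k,s+h-1)$ do so, where $k$ is a vertex nearest to $y$. In either case the point moves by at most $2h$. Symmetry gives (4.2).

Next, let $\operatorname{dist}(x,y)>6\ell$. The vertices used in $C(x)$ are within $3\ell$ of $x$, so none of them is used in $C(y)$. For $w\in C(x)$, the vertex $i$ of larger weight satisfies $\langle w,a_i\rangle\ge7/16$. Every $w'\in C(y)$ satisfies $\langle w',a_i\rangle\le1/8$. Thus
$$\operatorname{dist}(x,y)>6\ell\quad\Longrightarrow\quad\|w-w'\|\ge5/16\quad\forall w\in C(x),\ w'\in C(y).\tag{4.3}$$

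*Step 3: the pairs.* Put $Z_z=C(z^+)\cup C(z^-)$. Divide each edge of $X$ into $L=\lceil2/(\ell\beta)\rceil$ equal parts, and list the $EL$ pairs $(Z_z,Z_{z'})$ for consecutive division points. By (4.2), each pair has Hausdorff distance at most $\beta$.

By (4.1) and (4.3), the point $\psi(Z_z)$ belongs to exactly one of $C(z^\pm)$, and so it chooses a lift of $z$. At the vertices these choices form a labelling. On each violated edge there are consecutive points $z,z'$ whose chosen lifts lie on different lifts of that edge. By (4.1), their distance exceeds $7\ell-1/L\ge6\ell$. Hence $\|\psi(Z_z)-\psi(Z_{z'})\|>1/4$ by (4.3).

The fraction of such pairs is at least $1/(4L)\ge\min\{1/8,\ell\beta/16\}$. Since $\ell\ge n/14000$, the proof is complete. ∎

### 4.2. Lower bounds.

**Theorem 4.2.** *Let $n\ge2$, $\gamma\ge1$, $\delta>0$ and $0<r\le1/8$. For every method and every selection, there are a problem in $\mathcal H_\gamma$ and admissible data such that*
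$$\mathbb P(\|v_\delta-v_\diamond\|>r)\ge\frac c2\min\Big\{1,\frac{n\delta}{(8r)^\gamma}\Big\}.$$

*Proof.* Put $D=8r$ and $\beta=\min\{1,\delta/D^\gamma\}$. For each set $Z$ from Proposition 4.1, define
$$f_Z(w)=D^{\gamma-1}\rho(w,DZ)+(\|w\|-D)_+^\gamma .$$
Its zero set is $DZ$. Write $\rho=\rho(w,DZ)$. If $\rho\le3D$, the first term is at least $(\rho/3)^\gamma$. Otherwise $\|w\|-D\ge\rho-2D\ge\rho/3$. So the problem belongs to $\mathcal H_\gamma$.

Apply Proposition 4.1 to $\psi(Z)=v_\diamond(f_Z)/D$ and take expectations. For some listed pair,
$$\mathbb P\big(\|v_\diamond(f_Z)-v_\diamond(f_{Z'})\|>2r\big)\ge c\min\{1,n\delta/D^\gamma\}.$$
Since $|f_Z-f_{Z'}|\le D^\gamma\beta\le\delta$, the data $\Phi_\delta(v,w)=f_Z(w)$, $P_\delta=0$ are admissible for both problems. On the event above, the output for these data is farther than $r$ from at least one of the two selected points. One of the two problems therefore has at least half of this probability of failure. ∎

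Together with Corollary 3.4, this determines the minimax accuracy on $\mathcal H_\gamma$ for $n\ge2$:
$$\inf\sup\mathbb P(\|v_\delta-v_\diamond\|>r)\asymp\min\{1,n\delta/r^\gamma\}\qquad(\gamma\ge1,\ 0<r\le1/8),$$
$$\inf\sup\mathbb E\|v_\delta-v_\diamond\|\asymp\min\{1,(n\delta)^{1/\gamma}\}\qquad(\gamma>1).$$
The infimum is over methods and selections, the supremum is over problems and admissible data, and the constants depend only on $\gamma$. For the second lower bound, take $r=\frac18\min\{1,(n\delta)^{1/\gamma}\}$. The single method (3.4)–(3.5) with standard levels attains all these orders.

If the method and the selection are deterministic, a positive probability in Theorem 4.2 equals $1$. Their worst-case error then exceeds $1/8$ for every $\delta>0$, so randomization is necessary for a uniform rate.

The next statement transfers the square-root behaviour of nearest points [9] to the normal solution.

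**Proposition 4.3.** *Let $n\ge2$, $\gamma\ge1$ and $0<\delta\le1$. For every method there are a problem in $\mathcal H_\gamma$ with convex $f$ and admissible data such that, with probability at least $1/2$, the distance from $v_\delta$ to the normal solution is at least $\frac14\delta^{1/(2\gamma)}$.*

*Proof.* Put $\epsilon=\delta^{1/\gamma}$. In a coordinate plane take
$$Z_0=\{\tfrac12\}\times[0,\tfrac12],\qquad z=\tfrac12\big(1-\epsilon,\sqrt{\epsilon(1-\epsilon)}\big),\qquad Z_1=\operatorname{conv}(Z_0\cup\{z\}).$$
Then $d_H(Z_0,Z_1)\le\epsilon$. The point of least norm in $Z_0$ is $(\frac12,0)$. In $Z_1$ it is $z$, because $\langle z,w\rangle\ge\|z\|^2$ on $Z_0$. These two points are at distance $\sqrt\epsilon/2$.

The convex functions
$$f_i(w)=\epsilon^{\gamma-1}\rho(w,Z_i)+(\rho(w,Z_0)-\epsilon)_+^\gamma,\qquad i=0,1,$$
have zero sets $Z_i$ and differ by at most $\delta$. The growth condition follows from the first term when $\rho(w,Z_i)\le3\epsilon$, and from the second term otherwise. Given the data $f_0$, every output is at distance at least $\sqrt\epsilon/4$ from one of the two normal solutions. ∎

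Finally, we show that the information in (A2), or in Remark 2.6, cannot simply be omitted. The argument is of a kind familiar from the theory of regularizability [17].

**Theorem 4.4.** *Fix $p>0$. Consider the feasible problems with $\mathbf W_0=[-1,1]^2$, $\Phi(v,w)=w_2$ and one convex $C^\infty$ constraint $g\le0$. There are no method and selection such that $v_\delta\to v_\diamond$ in probability for every such problem and every choice of admissible data.*

*Proof.* Suppose that they exist. Let $\zeta$ be a convex $C^\infty$ function that vanishes on $(-\infty,0]$ and is positive elsewhere. For $k\ge1$ put
$$l_k(s)=-4^{-k}\big(2+(-1)^ks\big),\qquad g_k(w)=\sum_{i=1}^k\beta_i\,\zeta\big(l_i(w_1)-w_2\big),\qquad P_k=g_k^p,$$
where $0<\beta_i\le2^{-i}$. On $[-1,1]$ the functions $l_k$ increase with $k$ and tend to $0$. So the constraint $g_k\le0$ means $w_2\ge l_k(w_1)$. The corresponding problem has a unique equilibrium, whose first coordinate is $(-1)^k$.

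Choose the parameters inductively, starting with $\beta_1=1/2$ and $\delta_0=1$. Given $g_k$, the assumed convergence provides $\delta_k\le\delta_{k-1}/2$ such that the output $y_k$ for the data $(\delta_k,\Phi,P_k)$ satisfies
$$\mathbb P\big((-1)^k(y_k)_1>1/2\big)>2/3.$$
Then take $\beta_{k+1}$ so small that $|P_{k+1}-P_k|\le\delta_k/2$ on $\mathbf W_0$.

The limit $g=\lim g_k$ is convex and $C^\infty$, and its feasible set is $\{w\in\mathbf W_0:w_2\ge0\}$. Its penalty satisfies $|P-P_k|\le\delta_k$. Hence all the data above are admissible for this one problem, and $y_k$ must converge in probability. But $\mathbb P(\|y_k-y_{k+1}\|>1)>1/3$ for every $k$, a contradiction. ∎

## References

[1] M. Xu, *A class of regularized algorithms with new stabilizer for unstable equilibrium problems*, preprint.

[2] A. S. Antipin and F. P. Vasil'ev, *A stabilization method for equilibrium programming problems with an approximately given set*, Zh. Vychisl. Mat. Mat. Fiz., 39 (1999), pp. 1779–1786.

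[3] A. S. Antipin and F. P. Vasil'ev, *Regularization methods, based on the extension of a set, for solving an equilibrium programming problem with inexact input data*, Zh. Vychisl. Mat. Mat. Fiz., 42 (2002), pp. 1158–1165.

[4] A. S. Antipin, B. A. Budak and F. P. Vasil'ev, *A regularized first-order continuous extragradient method with variable metric for solving the problems of equilibrium programming with an inexact set*, Num. Meth. Prog., 3 (2002), pp. 211–221.

[5] A. S. Antipin, F. P. Vasil'ev and S. V. Shpirko, *A regularized extragradient method for solving equilibrium programming problems with an inexactly specified set*, Zh. Vychisl. Mat. Mat. Fiz., 45 (2005), pp. 650–660.

[6] T. Tatarenko and L. W. Hacker, *Tikhonov regularization for monotone v-GNE problems with non-linear constraints*, arXiv:2611.36188.

[7] H. D. Nguyen, J. Westerhout and X. Guo, *On rates of convergence for sample average approximations without smoothness*, arXiv:2604.25153.

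[8] K. Przesławski, *Lipschitz continuous selectors, Part I: Linear selectors*, J. Convex Anal., 5 (1998), pp. 249–267.

[9] P. Szeptycki and F. S. Van Vleck, *Centers and nearest points of sets*, Proc. Amer. Math. Soc., 85 (1982), pp. 27–31.

[10] F. Chazal, D. Cohen-Steiner and Q. Mérigot, *Stability of boundary measures*, arXiv:0706.2153.

[11] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[12] A. Z. Broder, *On the resemblance and containment of documents*, in Compression and Complexity of Sequences, 1997, pp. 21–29.

[13] J. Kleinberg and É. Tardos, *Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields*, J. ACM, 49 (2002), pp. 616–639.

[14] G. Calinescu, H. Karloff and Y. Rabani, *Approximation algorithms for the 0-extension problem*, SIAM J. Comput., 34 (2005), pp. 358–372.

[15] J. R. Lee and A. Naor, *Extending Lipschitz functions via random metric partitions*, Invent. Math., 160 (2005), pp. 59–95.

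[16] P. Erdős and H. Sachs, *Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl*, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, 12 (1963), pp. 251–257.

[17] V. A. Vinokurov, *On the notion of regularizability of discontinuous mappings*, Zh. Vychisl. Mat. Mat. Fiz., 11 (1971), pp. 1097–1112.
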